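# Limits of Renewable Estimation with a Non-differentiable Loss: Batches, Memory and the Oracle Property for Threshold Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth estimating functions, Lin, Li and Lu (2020) state that renewable weighted sums have the oracle property whatever the number of data batches. They leave non-differentiable losses open. This paper determines how far that conclusion extends to the 0–1 loss of a one-dimensional threshold classifier. The data are $n$ i.i.d. observations in $k\ge2$ equal batches, with $n$ and $k$ known. The covariate density is bounded above and below, and the regression function crosses zero once, at a linear rate. We allow any rule that keeps $S$ bits between batches. First, provided $S\ge C_0\log n$, the oracle property is attainable uniformly over the model if and only if $S/\log k\to\infty$. Thus $O(\log n)$ bits force the constraint $k=n^{o(1)}$. Second, the memory necessary and sufficient to return an exact full-data minimizer, with any fixed probability in $(0,1)$, is
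$$n^{2/3}\exp\left\{-\Theta\left(k^{-1}\log n+(\log n)^{1/3}\right)\right\}.$$
A corresponding result holds for approximate minimizers.

*Key words: Streaming data set; Online updating; Oracle property; Cube-root asymptotics; Memory lower bound.*

## 1 Introduction

When data arrive in batches and are then discarded, an estimator must be updated from the current batch and a summary of the past. The renewable weighted sum (RWS) of Lin, Li and Lu (2020) is a general rule for doing so. Its summary is the previous estimate and one accumulated weight. Its main stated advantage is that it behaves like the full-data, or oracle, estimator without the usual constraint $k=O(n^c)$ on the number of batches. The last section of that paper names non-differentiable losses as an open direction. Two questions arise:

1) Can some rule with a small summary retain the oracle property for such a loss, with no constraint on $k$?

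2) How large must the summary be to follow the oracle to a given accuracy, or to reproduce it exactly?

We answer both for the 0–1 loss of a threshold classifier, the one-dimensional case of maximum score estimation (Manski, 1975). The answers assume i.i.d. data in equal batches, known $n$ and $k$, and Conditions (C1)–(C2) of Section 4.

a) *A constraint on the batch number is necessary.* A summary of $S\ge C_0\log n$ bits permits the oracle property, uniformly over the model, exactly when $S/\log k\to\infty$. For a fixed number of statistics with $O(\log n)$ bits each, even $k=n^{0.01}$ is too large.

b) *Exact renewal needs polynomial memory.* About $n^{2/3}$ observations lie where the oracle may fall, and storing them suffices. The best rule saves a factor $\exp\{\Theta(k^{-1}\log n+(\log n)^{1/3})\}$. This factor exceeds every power of $\log n$, but it is $n^{o(1)}$ as soon as $k\to\infty$.

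We briefly review related work. Luo and Song (2020) developed renewable estimation for generalized linear models. Yang and Yao (2021) related the efficiency of online smoothing to the number of stored statistics. Quan and Lin (2022) found the memory needed to estimate a whole regression curve. For cube-root estimators (Kim and Pollard, 1990), Shi, Lu and Song (2018) and Banerjee, Durot and Sen (2019) studied averages of subsample estimators, whose limit laws differ from that of the oracle.

The closest results on memory are the following. Munro and Paterson (1980) showed that $O(\sqrt n)$ stored items suffice to find the exact median of a randomly ordered stream with high probability. Ta and Vu (2026) gave nearly tight bounds for finding a split of nearly minimal loss. Their lower bounds use worst-case streams, whereas our bound in b) holds for i.i.d. data from one known distribution. Braverman, Garg and Woodruff (2020) showed that tracking a sum of random signs costs logarithmic memory. Wu, Wang and Deng (2026) proved a Fisher information inequality of this kind, which we use for a). That Brownian minima move under partial resampling is an idea we take from Warren (1999). We quantify it by the wedge exponent of Spitzer (1958). We know of no earlier memory lower bound for following a cube-root estimator on an i.i.d. stream.

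Section 2 gives motivating examples, Section 3 defines the rules, and Section 4 states their properties together with the lower bounds. Section 5 concludes. All proofs are in the Supplement.

## 2 Motivating examples

The Nadaraya–Watson estimator at a given point and bandwidth is a ratio of two sums, so it can be renewed exactly. For a general smooth loss, the past empirical loss is nearly quadratic near its minimizer, and the RWS stores that quadratic.

Now let $X\in[0,1]$ and $Y\in\{-1,1\}$, and predict $Y=1$ exactly when $X>\theta$. Up to a term free of $\theta$, the number of errors is $G(n\theta)$, where
$$G(v)=\sum_{i=1}^nY_i\,1\{nX_i\le v\}.$$
Over a range of order $N=n^{2/3}$ around the true threshold, $G$ resembles a simple random walk. It has new detail at every scale.

The following heuristic explains b). To locate the minimizer to within $w$, one expects to need $e^L=N/w$ counters. After a fraction $t$ of the stream, two savings are available.

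- The data seen so far move the minimizer at each dyadic scale with probability about $\sqrt t$. Their finest $t^{-1/2}$ or so scales can therefore be forgotten.
- These data carry about $tL$ nats of information on the final minimizer. All but a fraction of about $e^{-tL}$ of the locations can therefore be abandoned.

The total saving $t^{-1/2}+tL$ in the exponent is smallest when $t\asymp L^{-2/3}$, where it is of order $L^{1/3}$. With $k$ batches, only times $t\ge1/k$ count.

## 3 Renewable rules for the 0–1 loss

### 3.1 The class of rules

The observations arrive in $k\ge2$ batches of size $n/k$. An *$S$-bit rule* computes a summary $M_j\in\{0,1\}^S$ from $M_{j-1}$ and batch $j$, with $M_0$ constant. It computes its output $\widehat\theta$ from $M_{k-1}$ and batch $k$. Each step is an arbitrary measurable map, which may depend on $n,k,j$ and on fresh randomness. This covers the RWS with any distance and weight function, once its summary is stored in $S$ bits.

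Let $\Theta^*$ be the set of minimizers of $G(n\theta)$ over $[0,1]$. The oracle estimator $\theta^*$ is its smallest element.

### 3.2 A pilot interval

Start from $[0,1]$. At each stage, cut the current interval into five equal parts and sum $Y_i$ over fresh observations falling in the middle part. Delete the rightmost part if the sum is positive, and the leftmost part otherwise. The stage lengths are given in the proof of Lemma 1.

### 3.3 The screening rule

For a tolerance $\Delta\ge0$, put
$$N=n^{2/3},\qquad w=n\Delta+1,\qquad L=\log(N/w).\tag{3.1}$$
Choose a large constant $A\ge2$ and a small constant $\eta$ with $1/\eta$ an integer. Set
$$t_0=L^{-3},\qquad t=\tfrac14\max\{k^{-1},L^{-2/3}\},\qquad\lambda=w\lceil e^{\eta L^{1/3}}\rceil,\qquad J=\lfloor L/2\rfloor .$$
Split the stream into three consecutive segments with fractions $t_0$, $t$ and $1-t_0-t$, rounding $t_0$ and $t$ down to multiples of $1/n$. Write $G=G_0+G_1+G_2$ accordingly.

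The *cells* are the intervals $[i\lambda,(i+1)\lambda)$, and $\underline v$ is the left end of the cell containing $v$. The *fine grid* consists of the multiples of $\eta w$. All locations below are on the scale $v=n\theta$.

1. From the first segment, compute a pilot interval of length at most $L^2N$. Extend it by $L^2N$ on each side, and call the result $\mathcal R$.

2. During the second segment, accumulate $G_1$ at the cell ends in $\mathcal R$. With $b_j=2^j\lambda$, compute
$$\Psi(z)=\sum_{j=1}^Jb_j^{-1/2}\{G_1(z+b_j)-G_1(z)\}$$
for each cell end $z$ with $z,z+b_J\in\mathcal R$. Retain the cell starting at $z$ if $\Psi(z)\ge\eta tJ/4$.

3. During the third segment, accumulate at each fine grid point of each retained cell
$$H(v)=\begin{cases}G_1(v)+G_2(v),&k\le L^{2/3},\\ G_1(\underline v)+G_2(v),&k>L^{2/3}.\end{cases}\tag{3.2}$$
In the first case the first two segments lie inside the first batch, so $G_1(v)$ is available.

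4. In parallel, compute from the whole stream a second pilot interval, of length at most $AN$. Among the stored fine grid points within $2AN$ of its midpoint, let $n\widehat\theta$ minimize $H$.

The rule returns $1/2$ if its memory budget would be exceeded or if there is no candidate.

### 3.4 The rounding rule

This rule omits the screening. For every fine grid point $v\in\mathcal R$, it accumulates the increment of $G-G_0$ from the left end of $\mathcal R$ to $v$. After each batch it rounds each counter to the nearest multiple of $\eta\sqrt w/k$. It returns $1/2$ if a counter exceeds $e^{2L}\sqrt N$ in absolute value. Steps 1 and 4 are unchanged.

## 4 Theoretical properties

Write $r(x)=E(Y\mid X=x)$. Fix $\Lambda\ge2$, and let $\mathcal P$ be the class of laws satisfying the following conditions.

- (C1) $X$ has a density $f$ on $[0,1]$ with $\Lambda^{-1}\le f\le\Lambda$.
- (C2) For some $\theta^0\in[1/4,3/4]$, we have $\Lambda^{-1}\le r(x)/(x-\theta^0)\le\Lambda$ for all $x\ne\theta^0$.

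Let $P_0\in\mathcal P$ be the law with $X$ uniform and $r(x)=x-1/2$.

**Lemma 1.** *Let $n_0\le n$ and $n^{-1/3}\le b<1$. From $n_0$ observations and with $O(\log n)$ bits, the pilot procedure returns an interval of length at most $b$. Under (C1)–(C2), it contains $\theta^0$ with probability at least $1-C/(n_0b^3)$, where $C$ depends only on $\Lambda$.*

The oracle's rate $n^{-1/3}$ is therefore cheap to attain. The next theorem concerns its distribution. Put $\widehat\tau_n=n^{1/3}(\widehat\theta-\theta^0)$ and $\tau_n=n^{1/3}(\theta^*-\theta^0)$.

**Theorem 1.** *There is a constant $C_0$ such that, along any sequence $(n,k,S)$ with $n\to\infty$, $k\ge2$ and $S\ge C_0\log n$, the following are equivalent.*

*(a) Some $S$-bit rules satisfy $\sup_{P\in\mathcal P}P(|\widehat\tau_n-\tau_n|>\varepsilon)\to0$ for every $\varepsilon>0$.*

*(b) Some $S$-bit rules satisfy $\sup_{P\in\mathcal P}|E\varphi(\widehat\tau_n)-E\varphi(\tau_n)|\to0$ for every bounded Lipschitz $\varphi$.*

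*(c) $S/\log k\to\infty$.*

**Remark 1. The constraint on the batch number.** Statement (a) is asymptotic equivalence to the oracle, while (b) asks only for the same asymptotic law. With $O(\log n)$ bits, either is attainable if and only if $k=n^{o(1)}$.

**Theorem 2.** *Fix $0<q'<q<1$. There are positive constants $c,C,L_0$, depending only on $q,q',\Lambda$, such that the following hold whenever $k\ge2$ and $L$ in (3.1) is at least $L_0$.*

*(i) Every $S$-bit rule with $P_0\{\operatorname{dist}(\widehat\theta,\Theta^*)\le\Delta\}\ge q$ satisfies*
$$S\ge\exp\Big\{L-\frac{L}{q'k}-CL^{1/3}\Big\}.$$

*(ii) For suitable $A$ and $\eta$, the screening rule satisfies $\inf_{P\in\mathcal P}P\{\operatorname{dist}(\widehat\theta,\Theta^*)\le\Delta\}\ge q$ with*
$$S\le\exp\Big\{L-c\Big(\frac Lk+L^{1/3}\Big)\Big\}\log n.$$

**Remark 2. Exact and approximate renewal.**

1) Fix $q$ and $\gamma\in(1/3,1]$. The least memory that attains $\Delta=n^{-\gamma}$ is
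$$n^{\gamma-1/3}\exp\{-\Theta(k^{-1}\log n+(\log n)^{1/3})\}.$$
The formula with $\gamma=1$ also holds for $\Delta=0$, that is, for exact minimization.

2) Take $q=0.9$ and $q'=0.8$. For any $k\ge2$, no rule with $n^{o(1)}$ bits attains a tolerance $n^{-\gamma}$ with fixed $\gamma>1/3$. Up to a factor $n^{o(1)}$, such a rule cannot reliably be closer to the oracle than the oracle is to the truth.

## 5 Conclusions and future works

For the threshold classifier, no choice of updating rule frees a summary of $O(\log n)$ bits from a constraint on the batch number. The cost of exact renewal is determined up to the constants in its second-order exponent.

These results concern reproducing the oracle. They do not restrict other ways of estimating $\theta^0$, and smoothing gives faster rates under stronger conditions (Horowitz, 1992). We have not determined the exact exponent for fixed $k$, or treated maximum score estimation in higher dimensions.

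# Supplement: Proofs

Unless stated otherwise, $c$ and $C$ depend only on $\Lambda$ and $A$. A term $o(1)$ tends to zero as $L\to\infty$ with the tuning constants fixed, uniformly in $n$, $k$ and $P$. Note that $L\le\frac23\log n$.

## S.1 The pilot interval

*Proof of Lemma 1.* We may assume $n_0b^3\ge5$. Let $m$ be the least integer with $(4/5)^m\le b$. Stage $j\le m$ uses $n_j=\lfloor n_0(4/5)^{m-j}/5\rfloor\ge1$ observations, on an interval of length $l_j\ge b(5/4)^{m-j}$.

If $\theta^0$ lies in an outer fifth, each summand has mean of the correct sign and of size at least $cl_j^2$, and variance at most $Cl_j$. By Chebyshev's inequality, the probability of ever deleting $\theta^0$ is at most $\sum_jC/(n_jl_j^3)\le C/(n_0b^3)$. The procedure stores $m$ decisions and one counter. $\square$

## S.2 The empirical loss near its minimizer

Put $v_0=n\theta^0$ and
$$\mathcal C=[v_0-AN,v_0+AN],\qquad\mathcal W=[v_0-6AN,v_0+6AN].$$
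Let $T$ be the leftmost minimizer of $G$ on $\mathcal W$, and let $D(u)=G(T+u)-G(T)$.

Given a split of the stream into at most three segments, define a law $Q$ in two steps.

- Replace the labels of the points in $\mathcal W$ by fair signs.
- In each segment, replace the binomial number of points in $\mathcal W$ by a Poisson number with the same mean, keeping the conditional law of the segment given that number. If the number exceeds the segment length, the rule is fed an arbitrary fixed segment.

Under $Q$ the segments are independent. The points in $\mathcal W$ form a Poisson process of intensity $f(v/n)$, with independent fair signs and independent segment labels.

**Lemma 2.** *(i) $P(n\Theta^*\not\subset\mathcal C)\le C/A^3$, with $C$ independent of $A$. (ii) $P(B)\le CQ(B)^{1/2}+Cn^{-1/3}$ for every event $B$.*

*Proof.* (i) On $b\le|\theta-\theta^0|\le2b$, the mean of $G(n\theta)-G(v_0)$ is at least $cnb^2$. By symmetrization and Doob's inequality, the supremum of the absolute centered process has second moment at most $Cnb$. So this range contains a minimizer with probability at most $C/(nb^3)$. Sum over $b=2^jAn^{-1/3}$.

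(ii) The likelihood ratio for the first replacement has second moment $(1+E[r^2(X);nX\in\mathcal W])^n\le C$, so the Cauchy–Schwarz inequality applies. For the second, use $d_{\rm TV}(\mathrm{Bin}(m,p),\mathrm{Poi}(mp))\le p$ (Barbour and Hall, 1984). $\square$

A *Bessel walk* $R$ starts at 1 and moves from $y$ to $y\pm1$ with probability $(y\pm1)/(2y)$. After any number of steps, its density relative to the simple walk started at 1 is the final height times the indicator of never hitting 0.

Define a law $Q^*$ as follows. The point $T$ is uniform on $\mathcal C$ and carries the sign $-1$. The other points are Poisson with intensity $f(v/n)$, extended by 1 outside $[0,n]$. The processes $D(u)+1$ for $u\ge0$ and $D(-u)$ for $u>0$ are independent Bessel walks stepping at these points. All points receive independent segment labels.

**Lemma 3.** *(i) Let $B\subset\{T\in\mathcal C\}$ be determined by $T$ and the labelled points within $4AN$ of $T$. Then $Q(B)\le CQ^*(B)$.*

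*(ii) Let $I$ be an interval of length $\lambda\in[1,N]$ meeting $\mathcal C$, and let $B$ be determined by the labelled points in $I$. Then $Q(T\in I,B)\le C(\lambda/N)Q(B)^{1/2}$.*

*(iii) Let $\nu(s)$ be the smaller of the numbers of points in $[T-s,T)$ and $(T,T+s]$. For $x,s\ge0$,*
$$Q^*\Big(\inf_{|u|>s}D(u)\le x\ \Big|\ T,\text{ locations}\Big)\le\frac{C(1+x)}{\sqrt{1+\nu(s)}}.$$
*The unconditional probability is at most $C(1+x)/\sqrt{1+s}$.*

*Proof.* By reflection, a simple walk started at $y\ge1$ avoids 0 for $\nu$ steps with probability at most $Cy/\sqrt{1+\nu}$. A Poisson variable $\nu$ with mean at least $s/\Lambda$ has $E(1+\nu)^{-1}\le C/(1+s)$. Hence the probability of avoiding 0 over a distance $s$ is at most
$$Cy/\sqrt{1+s}.\tag{S.1}$$

(i) By Mecke's formula, we may integrate over the position of a negative jump at $T$, with independent free walks on its two sides. This jump is the leftmost minimizer exactly when both walks, started at 1, avoid 0 up to the ends of $\mathcal W$. Suppose they survive to distance $4AN$, with heights $y$ and $y'$. By (S.1), both survive the remaining distance with probability at most $Cyy'/N$. The factor $yy'$ is the density of the two Bessel walks.

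(ii) Let $O$ be the oscillation of $G$ on $I$. If $T\in I$, neither outward walk from the ends of $I$ falls by more than $O$ within $\mathcal W$. Given the points in $I$, this has probability at most $C(1+O)^2/N$ by (S.1). Since $E(1+O)^4\le C\lambda^2$, the Cauchy–Schwarz inequality gives the claim.

(iii) The process $1/R$ is a supermartingale. Its mean after $\nu$ steps is the survival probability of the simple walk started at 1. Apply the maximal inequality on each side. $\square$

We also use Pitman's (1975) theorem: $R_j-1$ has the law of the process $2\max_{i\le j}U_i-U_j$, where $U$ is a simple walk started at 0. Consequently, under $Q^*$ and given $T$,
$$ED(u)^2\le Cu\quad(u\ge0),\qquad E(\operatorname{osc}_ID)^4\le C|I|^2\quad(|I|\ge1).\tag{S.2}$$

## S.3 Stability and sensitivity of the minimizer

**Lemma 4.** *Use the parameters of Section 3.3. Let $H$ be given by (3.2), or let $H=G-G_0$. Let $T_+$ be the first fine grid point at or after $T$. Outside an event of $Q^*$-probability $C\eta^{1/3}+o(1)$, the point $T_+$ lies in the cell of $T$, and*
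$$H(v)>H(T_+)+\eta\sqrt w\quad\text{whenever }w-1<|v-T|\le3.5AN\text{ and }G(v)\ne G(T).$$

*Proof.* Outside probability $C\eta$, the point $T$ is more than $\eta\lambda\ge\eta w$ from every cell end. We work on this event.

Let $a_j=2^jw$, and call $\{u:a_j-1<|u|\le a_{j+1}-1\}$ shell $j$. Only $0\le j\le CL$ matter. Put
$$m_j=\inf\{D(u):|u|>a_j-1,\ D(u)\ge1\},\qquad\nu_j=\nu(a_j-1).$$
Since $m_j\ge1$, Lemma 3(iii) gives, for every $x>0$,
$$Q^*(m_j\le x\mid T,\text{ locations})\le\frac{Cx}{\sqrt{1+\nu_j}},\qquad Q^*(m_j\le x)\le\frac{Cx}{\sqrt{a_j}}.\tag{S.3}$$

*Deleting a segment.* For a segment with fraction $s$, the increment from $T$ to $T+u$ equals $sD(u)+\xi(u)$. Given $G$, the process $\xi$ has independent centered jumps of variance at most $s$. Let $n_j$ count the points within $a_{j+1}$ of $T$. Kolmogorov's inequality and (S.3) give
$$Q^*\Big(\sup_{|u|\le a_{j+1}}|\xi(u)|\ge\frac{m_j}8\Big)\le E\min\Big\{1,\frac{Csn_j}{m_j^2}\Big\}\le CE\sqrt{\frac{sn_j}{1+\nu_j}}\le C\sqrt s.\tag{S.4}$$
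The second step uses the fact that $\Pr(m\le x)\le\kappa x$ for all $x>0$ implies $E\min\{1,y^2/m^2\}\le2\kappa y$. The third uses the Cauchy–Schwarz inequality.

Apply (S.4) to $G_0$ on all shells. The total probability is at most $CL\sqrt{t_0}=o(1)$. In the second case of (3.2), apply it also to $G_1$ on the shells with $a_j-1<\lambda$. There are at most $C(1+\eta L^{1/3})$ of these, and $t\le L^{-2/3}$, so the total is $C\eta+o(1)$.

*Other cells, in the second case of (3.2).* Shell $j$ can reach another cell only if $a_{j+1}>\eta\lambda$. For such $j$, let $O_j$ be the largest oscillation of $G_1$ over a cell meeting $[T-a_{j+1},T+a_{j+1}]$.

By (S.2) and Doob's inequality for $\xi$, each such oscillation has fourth moment at most $C(t^4\lambda^2+t^2\lambda^2+t\lambda)\le Ct\lambda^2$. There are at most $Ca_j/(\eta\lambda)$ such cells. Splitting according to whether $m_j\le y\sqrt{a_j}$ gives
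$$Q^*(O_j\ge m_j/8)\le C\inf_{y>0}\Big\{y+\frac{t\lambda}{\eta a_jy^4}\Big\}\le C\Big(\frac{t\lambda}{\eta a_j}\Big)^{1/5}.$$
These bounds sum to at most $C(t/\eta^2)^{1/5}=o(1)$.

*Conclusion.* Outside the events above, let $u=v-T$ lie in shell $j$ with $D(u)\ge1$. If $v$ is in the cell of $T$, or if $H=G-G_0$, then
$$H(v)-H(T)\ge(1-t_0-t)D(u)-m_j/4.$$
Otherwise,
$$H(v)-H(T)\ge(1-t_0)D(u)-m_j/8-2O_j.$$
As $t_0,t\le1/8$, both bounds are at least $m_j/2\ge m_0/2$.

Finally, (S.2) and the variance bound for $\xi$ give $E\{H(T_+)-H(T)\}^2\le C\eta w$. Splitting at $m_0=\eta^{1/3}\sqrt w$ shows that $H(T_+)-H(T)<m_0/4$ outside probability $C\eta^{1/3}$. By (S.3), $m_0/4>\eta\sqrt w$ outside probability $C\eta$. $\square$

The next lemma shows that the order $\sqrt s$ per scale in (S.4) cannot be improved.

**Lemma 5.** *There are absolute constants $C_1,C$ with the following property. Let $\rho\ge3$ be an integer, $\lambda=\rho w'$, $w'\ge\max\{1,C_1\log^2\lambda\}$ and $0<t\le1/2$. Let $G_1,G_1',G_2$ be independent walks on $[0,\lambda)$ with fair $\pm1$ jumps at Poisson rates $t,t,1-t$. Then the leftmost minimizers $V$ of $G_1+G_2$ and $V'$ of $G_1'+G_2$ satisfy*
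$$\Pr(|V-V'|\le2w')\le C\rho^{-\sqrt{2t}/\pi}.$$

*Proof.* By Komlós, Major and Tusnády (1976), each walk can be coupled with a Brownian motion of the same variance, with uniform error at most $C\log\lambda$ outside probability $C/\lambda$. Rates below one are time changes of rate one, so the constants are absolute. The two sums are then within $\sqrt{w'}$ of standard Brownian motions $B,B'$ with correlation $1-t$.

Put $\phi=\arccos(1-t)$ and $p=\pi/(\pi-\phi)$, so that $1+\sqrt{2t}/\pi\le p\le3/2$. We claim that, uniformly in $t$,
$$\Pr\Big(\min_{[0,s]}B\ge-x,\ \min_{[0,s]}B'\ge-x\Big)\le C(x/\sqrt s)^p.\tag{S.5}$$
The event says that a planar Brownian motion stays in a wedge of angle $\pi/p$. It starts on the bisector, within $2x$ of the vertex. The map $z\mapsto z^p$ takes a sector of this wedge to a half-disc. Hence the motion reaches radius $R$ inside the wedge with probability at most $C(x/R)^p$.

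Let $\sigma_j$ be the first time that the radius is at least $2^{-j}\sqrt s$. If the motion survives to time $s$, there are two possibilities. Either it survives to $\sigma_0$, or there is a largest $j\ge1$ with $\sigma_{j-1}-\sigma_j>2^{-j}s$, and it survives to $\sigma_j$. Staying in a disc of radius $2^{1-j}\sqrt s$ for that long has probability at most $Ce^{-c2^j}$. Summing $C(2^jx/\sqrt s)^pe^{-c2^j}$ over $j\ge0$ proves (S.5).

If $|V-V'|\le2w'$, both points lie in some interval $I_i=[iw',(i+3)w']$ with $0\le i\le\rho-3$. Let
$$O=\operatorname{osc}_{I_i}B+\operatorname{osc}_{I_i}B'+2\sqrt{w'}.$$
Going outward from either end of $I_i$, neither Brownian motion can fall by more than $O$. The left, inner and right increments are independent, and $EO^{2p}\le C(w')^p$. By (S.5), the required probability is at most
$$\frac C\lambda+C\sum_{i=0}^{\rho-3}(i+1)^{-p/2}(\rho-2-i)^{-p/2}\le C\rho^{1-p}.\qquad\square$$

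## S.4 Proof of Theorem 1

The next lemma is due to Wu, Wang and Deng (2026). We include a proof along their lines.

**Lemma 6.** *Let $Z_1,\dots,Z_m$ be independent $N(0,I_d)$ vectors. Let $M_j\in\{0,1\}^S$ be a randomized function of $(M_{j-1},Z_j)$, with $M_0$ constant. Then*
$$E\|E(Z_1+\dots+Z_m\mid M_m)\|^2\le\frac{2m(2S+d)}{\log(m+2)}.$$

*Proof.* Continue the inputs after time $m$ with the state frozen. Put $A_j=E(\sum_{i\le j}Z_i\mid M_j)$, $V_j=E\|A_j\|^2$ and $B_j=A_{j-1}+Z_j$. Then $A_j=E(B_j\mid M_j)$ and $E\|B_j-A_j\|^2=V_{j-1}+d-V_j$.

Let $h$ denote differential entropy, and let $Z$ be an independent standard normal vector. Put
$$h_j(s)=h(A_j+\sqrt sZ)-h(\sqrt sZ)\in[0,S].$$
The negative log-density of $A_j+\sqrt sZ$ has Hessian at most $I_d/s$. Bounding entropy by cross-entropy therefore gives
$$h(B_j+\sqrt sZ)\le h(A_j+\sqrt sZ)+\frac{V_{j-1}+d-V_j}{2s}.$$
Since $\log(1+1/s)\ge1/s-1/(2s^2)$, it follows that
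$$h_j(s)\ge h_{j-1}(s+1)+\frac{V_j-V_{j-1}}{2s}-\frac d{4s^2}.$$
Telescoping yields $\sum_{j\le i}(V_j-V_{j-1})/(i+1-j)\le2S+d$ for every $i$. Add these inequalities for $i\le2m$ and sum by parts. Since $V_j\ge0$, and $V_j=V_m$ for $j\ge m$, the left side is at least $V_m\sum_{l=1}^{m+1}1/l\ge V_m\log(m+2)$. $\square$

**(c) implies (a).** Run the rounding rule with fixed $A,\eta,L$ and $w=Ne^{-L}$. It has at most $CL^2e^L/\eta$ counters, each taking at most $Ce^{5L/2}k/\eta$ values. It therefore uses $C_2\log n+C(L,\eta)\log k$ bits, with $C_2$ absolute.

If the first pilot succeeds, each unrounded counter has mean at most $CL^4\sqrt N$ in absolute value and variance at most $CL^2N$. By Kolmogorov's inequality and a union bound, the probability of an overflow is $o(1)$. The total rounding error of each counter is at most $\eta\sqrt w/2$.

When the pilots succeed and $n\Theta^*\subset\mathcal C$, the candidates include $T_+$ and lie within $3.5AN$ of $T$. Lemmas 1, 2, 3(i) and 4 then give $\operatorname{dist}(\widehat\theta,\Theta^*)\le e^{-L}n^{-1/3}$. The failure probability is as small as we wish if we choose $A$ large, then $\eta$ small, then $L$ large.

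By Lemmas 2 and 3 with $x=0$, the diameter of $\Theta^*$ is $O_p(1/n)$ uniformly over $\mathcal P$. Take $C_0=2C_2$. Under (c), each of these rules eventually fits into $S$ bits, and a diagonal choice proves (a).

**(a) implies (b).** This is immediate.

**(b) implies (c).** Suppose that $S\le\beta\log k$ along a subsequence, for a constant $\beta$. Then $k\to\infty$ along it. All limits below are as $n\to\infty$, and we work under $P_0$.

Divide $1/2+n^{-1/3}[1,3]$ into $d$ equal intervals $I_l$, and define $\zeta_n\in\mathbb R^d$ by
$$\zeta_{n,l}=(n|I_l|)^{-1/2}\sum_i\{Y_i-r(X_i)\}1\{X_i\in I_l\}.$$
By the argmin theorem of Kim and Pollard (1990), $(\tau_n,\zeta_n)\to(\tau,\zeta)$ in law, jointly with the rescaled process $G$. Here $\tau$ minimizes $W(u)+u^2/2$ for a two-sided Brownian motion $W$, and $\zeta$ consists of the normalized increments of $W$ on the $d$ parts of $[1,3]$. By (b), $\widehat\tau_n$ is tight, so we may assume that $(\widehat\tau_n,\zeta_n)\to(\widehat\tau,\zeta)$ in law.

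*Step 1: matching the oracle's correlation with the data.* Perturb $r$ by $\sum_lh_l(n|I_l|)^{-1/2}1_{I_l}$. For all sufficiently small $h\in\mathbb R^d$, the perturbed laws belong to $\mathcal P$ for large $n$ and have the same $\theta^0$. Their log-likelihood ratio is $h^T\zeta_n-\|h\|^2/2+o_p(1)$.

Le Cam's third lemma and (b) give $E\varphi(\widehat\tau)e^{h^T\zeta}=E\varphi(\tau)e^{h^T\zeta}$. Differentiating at $h=0$ shows that, for every Lipschitz map $a$ from $\mathbb R$ into the unit ball of $\mathbb R^d$,
$$E\,a(\widehat\tau)^T\zeta=E\,a(\tau)^T\zeta.\tag{S.6}$$

*Step 2: the left side of (S.6) is bounded.* Merge consecutive batches into $m=\lfloor\sqrt k\rfloor$ groups whose sizes differ by at most one batch. The expected number of points of a group in each $I_l$ tends to infinity. Hence the normalized group versions of $\zeta_n$ converge to $N(0,I_d)$ in law and in second moment, uniformly over the groups.

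Couple the groups independently with standard normal vectors $Z_j$, with mean square errors tending to zero. The errors are independent and centered, so
$$E\Big\|\zeta_n-m^{-1/2}\sum_jZ_j\Big\|^2\to0.$$
Drawing each group from its conditional law given $Z_j$ turns the rule into a machine of the kind in Lemma 6. Take its last state to be $a(\widehat\tau_n)$, rounded to a fixed finite $d^{-1/2}$-net of the unit ball. This net has at most $2^S$ points for large $n$. Lemma 6 and the Cauchy–Schwarz inequality give
$$E\,a(\widehat\tau)^T\zeta\le1+\sqrt{8\beta}\qquad\text{for all }d\text{ and }a.\tag{S.7}$$

*Step 3: the right side of (S.6) is unbounded.* Let $\chi$ be a nonzero Lipschitz function with $0\le\chi\le1$, supported in $[1,2]$. The density of $\tau$ is positive everywhere (Groeneboom, 1989), so $E\chi(\tau)>0$.

Let $D_\infty(s)\ge0$ be the increment of $W(u)+u^2/2$ from $\tau$ to $\tau+s$. Passing to the limit in Lemmas 2(ii), 3(i) and 3(iii), with $A=2$, gives
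$$\Pr\{1<\tau<2,\ D_\infty(s)<x\sqrt s\}\le C\sqrt x\qquad(0<s\le1).$$
Choosing $x$ small, we obtain
$$E\chi(\tau)\{W(\tau+s)-W(\tau)\}\ge E\chi(\tau)D_\infty(s)-3s\ge c\sqrt s-3s.$$

For an integer $J'\ge1$, put $\omega=\sum_{j=1}^{J'}2^{j/2}1_{(0,2^{-j}]}$, so that $\|\omega\|_2^2\le6J'$. Let $a(u)$ be the coefficient vector of $\chi(u)(6J')^{-1/2}\omega(\cdot-u)$ with respect to the normalized indicators of the $d$ parts of $[1,3]$. This map is Lipschitz and has norm at most one.

As $d\to\infty$, the piecewise linear interpolants of $W$ converge uniformly on $[1,3]$. Dominated convergence gives
$$E\,a(\tau)^T\zeta\to\frac1{\sqrt{6J'}}\sum_{j=1}^{J'}2^{j/2}E\chi(\tau)\{W(\tau+2^{-j})-W(\tau)\}\ge c\sqrt{J'}-C.$$
For large $J'$ this contradicts (S.6) and (S.7). $\square$

## S.5 Proof of Theorem 2(i)

The idea is that the summary of an early part of the stream must remember the cell in which $T$ will fall, although that part says little about which cell this is.

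Work under $P=P_0$. In this section the parameters are
$$j=\max\{1,\lfloor kL^{-2/3}\rfloor\},\qquad t=j/k,\qquad w'=wL,\qquad\rho=\lceil e^{bL^{1/3}}\rceil,\qquad\lambda=\rho w',$$
where $b$ is a large constant. For large $L$, we have $L^{-2/3}/2\le t\le1/2$, $\lambda\le N$ and $w'\ge C_1\log^2\lambda$.

Split the stream after batch $j$. Write $G=G_1+G_2$ accordingly, and put $M=M_j$. Consider the $K$ cells of length $\lambda$ that meet $\mathcal C$. Then $K\asymp N/\lambda$, so
$$L-(b+1)L^{1/3}\le\log K<\log(K+1)\le L.\tag{S.8}$$
Let $U$ be the cell containing $T$ if it is one of these, and an extra symbol otherwise.

*Step 1: few cells are remembered.* Under $Q$, the increment processes of $G_1$ in different cells are independent. Their mutual informations with $M$ therefore sum to at most $S$.

Given the value of $M$, call a cell *remembered* if the conditional $Q$-law of these increments has Kullback–Leibler divergence more than $\eta^2$ from their unconditional law. By Markov's inequality, outside $Q$-probability $\eta$ at most $S/\eta^3$ cells are remembered.

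*Step 2: success requires a remembered cell.* For a cell $I$, let $T_I$ be the leftmost minimizer of $G$ on $I$, and put
$$\pi_I=\sup_vQ\big(|T_I-v|\le w'\ \big|\ \text{increments of }G_2\text{ in }I\big).$$
Resampling $G_1$ and applying Lemma 5 gives $E\pi_I^2\le Ce^{-b/\pi}$. Summing Lemma 3(ii) over the cells yields
$$Q(T\in\mathcal C,\ \pi_U>\eta)\le C\eta^{-1}e^{-b/(2\pi)}.$$
By Lemma 3(i), the $Q$-probability that $T\in\mathcal C$ lies within $w'$ of a cell end is at most $C/\rho$. Away from the cell ends, $|n\widehat\theta-T|\le w'$ implies that $n\widehat\theta$ lies in $U$.

Now condition on $M$, the second segment and the later randomness. This fixes $n\widehat\theta$ and its cell $I$, and leaves $G_1$ with its conditional law given $M$. Suppose $I$ is one of the $K$ cells, is not remembered, and has $\pi_I\le\eta$. By Pinsker's inequality, $|T_I-n\widehat\theta|\le w'$ then has conditional probability at most $2\eta$. Since $T=T_U$,
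$$Q\big(T\in\mathcal C,\ |n\widehat\theta-T|\le w',\ U\text{ not remembered}\big)\le2\eta+C\eta^{-1}e^{-b/(2\pi)}+o(1).$$

*Step 3: returning to $P$.* Call a cell *heavy* if $P(T\in I)>1/(\eta K)$. There are at most $\eta K$ heavy cells. By Lemma 3(ii), $T$ lies in one of them with $Q$-probability at most $C\eta$.

By Lemma 3(i) and (iii), the event that $T\in\mathcal C$ and $D(u)=0$ for some $w'/2<|u|\le4AN$ has $Q$-probability $o(1)$. Outside this event, $n\Theta^*\subset\mathcal C$ and $\operatorname{dist}(\widehat\theta,\Theta^*)\le\Delta$ together imply $|n\widehat\theta-T|\le w'$.

Choose $A$ large, then $\eta$ small, then $b$ large, and finally $L_0$ large. Lemma 2 shows that the following event has $P$-probability at least $q'$:

> $U$ is remembered and not heavy, and at most $S/\eta^3$ cells are remembered.

This event is determined by $(U,M)$. Under the product of their $P$-marginals, it has probability at most $S/(\eta^4K)$. The data processing inequality therefore gives
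$$I_P(U;M)\ge q'\log(\eta^4K/S)-\log2.\tag{S.9}$$

*Step 4: the early data say little about $U$.* The stream contains $m=\lfloor k/j\rfloor$ disjoint groups of $j$ batches. The groups are independent, so their mutual informations with $U$ sum to at most $\log(K+1)$. These informations are equal, because $U$ is a symmetric function of the data. Since $M$ is computed from the first group,
$$I_P(U;M)\le\frac{\log(K+1)}m\le\frac Lk+2L^{1/3}.$$
Combining this with (S.8) and (S.9) proves part (i). $\square$

## S.6 Proof of Theorem 2(ii)

Return to the parameters of Section 3.3. For large $L$,
$$tJ\ge c(L/k+L^{1/3}),\qquad b_J\le Ne^{-L/2}.$$
We may write $\Psi(z)=\sum_iY_i\,\omega(nX_i-z)$, summing over the second segment, where now $\omega=\sum_{j\le J}b_j^{-1/2}1_{(0,b_j]}$. This function satisfies
$$0\le\omega\le3,\qquad\int\omega^2\le6J,\qquad\int\omega\le C\sqrt{b_J}.$$

*Step 1: few cells are retained.* If the first pilot succeeds, then $\mathcal R$ lies within $2L^2N$ of $v_0$. Fix a cell end $z$ in that range. On the support of $\omega(\cdot-z)$ we have $|r|\le CL^2/\sqrt N$. Hence, under $P$,
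$$|E\Psi(z)|\le CtL^2e^{-L/4}\le t,\qquad\operatorname{Var}\Psi(z)\le CtJ.$$
Bernstein's inequality gives $P\{\Psi(z)\ge\eta tJ/4\}\le e^{-c\eta^2tJ}$. By Markov's inequality, outside probability $o(1)$ the retained cells contain at most
$$\eta^{-1}L^3e^{L-c\eta^2tJ}$$
fine grid points. We take this number as the budget for fine counters.

The coarse counters cross a batch boundary only if $k>L^{2/3}$. In that case $L/k<L^{1/3}$, and there are at most $CL^2e^{L-\eta L^{1/3}}$ of them. Each counter, each location and each pilot takes $O(\log n)$ bits. For large $L$, the total is within the bound of part (ii), with a constant depending on $\eta$.

*Step 2: the cell of $T$ is retained.* Work under $Q^*$, and put $z=\underline T$. The segment labels are independent of $G$, so
$$E\{\Psi(z)\mid T,G\}=t\sum_{j\le J}b_j^{-1/2}D(z+b_j-T)-tD(z-T)\sum_{j\le J}b_j^{-1/2},$$
and the expected conditional variance is at most $CtJ$. We bound the three contributions in turn.

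- Since $z+b_j-T>b_j/2$, Lemma 3(iii) gives $Q^*\{D(z+b_j-T)\le\eta\sqrt{b_j}\}\le C(\eta+2^{-j/2})$. Outside probability $C(\eta+1/J)$, this happens for at most half of the indices. The first term is then at least $\eta tJ/2$.
- By (S.2), the subtracted term has mean at most $Ct$. It exceeds $\eta tJ/8$ with probability $o(1)$.
- By Chebyshev's inequality, $\Psi(z)$ differs from its conditional mean by more than $\eta tJ/8$ with probability at most $C/(\eta^2tJ)=o(1)$.

Thus $\Psi(z)\ge\eta tJ/4$ outside $Q^*$-probability $C\eta+o(1)$.

*Step 3: the output is correct.* The conclusions of Step 2 and Lemma 4 depend only on the points within $4AN$ of $T$. They transfer to $P$ by Lemmas 3(i) and 2(ii). Choose $A$ large, then $\eta$ small, then $L_0$ large. With probability at least $q$, these conclusions hold, both pilots succeed, the budget is respected, and $n\Theta^*\subset\mathcal C$.

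On this event $T=n\theta^*$, the point $T_+$ is a candidate, and all candidates lie within $3.5AN$ of $T$. By Lemma 4, the selected candidate either minimizes $G$ or lies within $w-1=n\Delta$ of $T$. In both cases $\operatorname{dist}(\widehat\theta,\Theta^*)\le\Delta$. $\square$
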